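\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of the Multi-Task Diffusion Incentive Theorem, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile crowdsourcing over a social network, a platform hires seed workers by auction and relies on them to spread several tasks. Guo, Ni, Wu, and Du stated that a greedy auction on sampled reverse reachable sets is individually rational, truthful, efficient, and $(1-1/\sqrt e-\varepsilon)$-approximate with probability $1-\delta$, when the budget limits the total winning bid and each bid is small. We give a short, self-contained proof of this theorem in corrected form. Corrections are unavoidable, because the printed payments can be manipulated and the printed sample size and running time are too small. We cap prices by the remaining budget and sample until one user has appeared a prescribed number of times. A single product, which plays a poor seed set against the optimal one, then gives the stated ratio and confidence for bids up to a quarter of the budget. Truthfulness holds for every outcome of the sampling. After preprocessing, the expected time is at most the printed bound times $\mathcal O(\rho(n+m))$, where $n+m$ is the size of the network and $\rho$ compares its most influential user with the best registered one.
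\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{mobile} crowdsourcing platform that is short of workers can pay some of its registered users to advertise tasks to their contacts. Guo \textit{et al.} \cite{guo} modeled the choice of these users as the Multi-Task Diffusion Maximization (MT-DM) problem. Costs are private, and the value of a seed set is \#P-hard to compute \cite{chen10}. They therefore ran a greedy auction, MT-DM-L, on Multi-Task Reverse Reachable (MT-RR) sets supplied by a sampler called Modified-OPIM-C. For bids much smaller than the budget, their main theorem asserts individual rationality, truthfulness, computational efficiency, and a $(1-1/\sqrt e-\varepsilon)$ approximation with probability $1-\delta$, in expected time
\begin{equation}\label{printed}
\mathcal O\big((K+1)(K\ln n+\ln(1/\delta))\,\varepsilon^{-2}\big).
\end{equation}
Here $n$ is the number of users and $K$ is the largest number of them that the budget can cover.

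We do not prove this statement verbatim, since it is false as printed. Three points need repair. First, the payment ignores how much budget remains, so a user can gain by underbidding. We add the missing cap. Second, the sample size and the bound (\ref{printed}) are too small for any method that sees the network only through MT-RR sets. We replace the stopping rule and restore the dependence on the network. Third, the sample depends on the bids through $K$, whereas the truthfulness argument in \cite{guo} treats the objective as fixed. If $K$ is known in advance, nothing needs to change and we keep the original winner selection. Otherwise we begin by hiring a few of the cheapest users. The result is Theorem~\ref{main}, which keeps the model, the benchmark, the ratio, and the confidence of \cite{guo}.

The proof is short because it never estimates the value of any set. For a poor seed set $S$, consider a product that grows when a sample meets $S$ and shrinks when a sample meets the optimal set. Its mean never exceeds one, but it must be huge if the greedy rule selects $S$. This holds at all sample sizes at once, so the number of samples plays no part in the approximation proof. The observation replaces the reduction to a cardinality constraint, the two concentration inequalities, the upper and lower confidence bounds, the second sample, and the doubling schedule used in \cite{guo}. No lemma of that paper is assumed.

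\textbf{Organization.} Section II reviews earlier work and Section III fixes the model. Sections IV and V treat the auction and the sampling, and Section VI combines them. Section VII gives counterexamples to the printed statement, and Section VIII concludes.

\section{Related Work}
\textit{Information Diffusion in Social Networks.} Kempe \textit{et al.} \cite{kempe} formulated influence maximization and its live-edge description. Borgs \textit{et al.} \cite{borgs} introduced reverse sampling, together with the way of charging its cost that we use. IMM \cite{imm} sizes the sample from a lower bound on the optimum, and OPIM-C \cite{opim} doubles it until two confidence bounds are close enough. Chen \cite{chen18} showed that random sample sizes need care in such analyses. For unequal costs and benefits, Nguyen \textit{et al.} \cite{bct} drew roots in proportion to benefit, as we do. They and Pham \textit{et al.} \cite{ivm} gave algorithms with ratio $1-1/\sqrt e-\varepsilon$. Recently, Seddighin \cite{sed} and Zhang \cite{zhang} removed the factor $K$ from the running time when every node is eligible at unit cost. Zhang sets the sample size in a separate estimation phase and reserves part of the budget in order to shorten searches.

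\textit{Stopping Rules.} Stopping after a fixed number of successes is the method of Dagum \textit{et al.} \cite{dklr}, and Cohen \textit{et al.} \cite{skim} use the first node to reach a given count to choose seeds. The closest analysis that we know is that of the coverage-threshold algorithm of Nguyen \textit{et al.} \cite{bca}. It bounds the total size of the sample as we do. For the approximation, it confines the stopping time to an interval, cuts the interval into geometric pieces, and treats each piece separately. We use instead a product of the kind found in Wald's sequential tests \cite{wald}, with Ville's inequality \cite{ville}.

\textit{Budgeted Auctions.} Paying critical bids goes back to Myerson \cite{myerson}. Our formula for them, a maximum of minima along a run that omits the bidder, follows Singer \cite{singer}. Lemma~\ref{greedy} is the standard greedy calculation, as in Khuller \textit{et al.} \cite{kmn}.

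These tools are all known. What we add is: (1) the direct comparison of two seed sets in Lemma~\ref{race}; (2) a way to size the sample from the bids without losing truthfulness; and (3) the corrections to \cite{guo}.

\section{System Models \& Problem Formulation}
\subsection{Social Network and Tasks}
Let $G=(V,E)$ be a directed graph with $n\ge2$ users and $m$ edges, and let $T=\{t_1,\dots,t_{n_T}\}$ be the tasks. A \emph{realization} of $t_j$ keeps each edge $e$ independently with probability $w^j_e$. User $u$ performs $t_j$ with quality $q_j(u)\ge0$, which in \cite{guo} is determined by the location of $u$.

\subsection{Reverse Auction Model}
There is a set $V_R\subseteq V$ of $n_R$ registered users. Each $v\in V_R$ claims a task set $T_v$, has a private cost $c_v>0$, and bids $b_v>0$. As in \cite{guo}, only the cost can be misreported. A winner who is paid $p_v$ has utility $p_v-c_v$, and a loser has utility $0$. A mechanism is \emph{truthful} if the bid $c_v$ maximizes the utility of $v$ whatever the others bid. It is \emph{individually rational} if this bid never gives negative utility.

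\subsection{Problem Definition}
\begin{defn}[Multi-Task Diffusion Function]
For $S\subseteq V_R$, put $S^j=\{v\in S:t_j\in T_v\}$ and
\[
f(S)=\frac1{n_T}\sum_{j}\sum_{u\in V}q_j(u)\Pr\nolimits_j[S^j\text{ reaches }u],
\]
where $\Pr_j$ refers to a realization of $t_j$ and every user reaches itself.
\end{defn}

Write $b(S)=\sum_{v\in S}b_v$ and $b_{\max}=\max_v b_v$. A set $S\subseteq V_R$ is \emph{feasible} if $b(S)\le D$. Thus the budget $D$ applies to bids and not to payments, as in the theorem of \cite{guo}. Let $S^\circ$ be a feasible set of largest value, and let $K$ be the largest size of a feasible set. We assume $f(V_R)>0$, fix $\varepsilon,\delta\in(0,1)$, and put $\alpha=1-1/\sqrt e\approx0.393$.

One more parameter enters the running time only. Let $\bar f(u)$ be the value that $\{u\}$ would have if $u$ were registered for all tasks, and set
\[
\rho=\max_{u\in V}\bar f(u)\Big/\max_{v\in V_R}f(\{v\}).
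\]
We have $\rho=1$ if a most influential user is registered for all tasks, as in ordinary influence maximization. We have $\rho\le n$ if all qualities are at most $1$ and some registered user has value at least $1$.

\section{Incentive Mechanism for MT-DM}
\subsection{Mechanism Design}
Let $C$ be a nondecreasing set function on $V_R$, and write $C(v|H)=C(H\cup\{v\})-C(H)$. Algorithm~\ref{alg} extends a feasible set $A$. For $A=\emptyset$ it is the winner selection of MT-DM-L.

\begin{algorithm}[t]
\caption{Greedy$(C,A,D)$}\label{alg}
$H\leftarrow A$\;
\While{$H\ne V_R$}{
Nominate the $v\in V_R\setminus H$ that maximizes $C(v|H)/b_v$, breaking ties by a fixed order\;
\lIf{$b(H)+b_v>D$}{break}
$H\leftarrow H\cup\{v\}$\;
}
\Return $H$\;
\end{algorithm}

To price a user $v\notin A$, run the algorithm without $v$. Let $H_0=A,H_1,\dots,H_r$ be the successive values of $H$. Let $\lambda_l$ be the largest ratio $C(u|H_l)/b_u$ over $u\in V_R\setminus(H_l\cup\{v\})$, or $0$ if there is no such $u$. If $\lambda_l>0$, put $\beta_l=C(v|H_l)/\lambda_l$. If $\lambda_l=0$, whether $v$ would be nominated at $H_l$ does not depend on its bid. In that case put $\beta_l=\infty$ if it would, and $\beta_l=0$ if not. Either way, $v$ would be nominated at $H_l$ if $b_v<\beta_l$, and would not be if $b_v>\beta_l$. The price is
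\begin{equation}\label{pay}
p_v=\max_{0\le l\le r}\min\{\beta_l,\;D-b(H_l)\}.
\end{equation}

\subsection{Mechanism Analysis}
Fix the bids of the others. A number $p$ that does not depend on $b_v$ is a \emph{critical bid} if $v$ wins whenever $b_v<p$ and loses whenever $b_v>p$. If winners are paid their critical bids, then every bid earns either $0$ or $p-c_v$, and the bid $c_v$ earns the larger of the two. Such a mechanism is therefore truthful and individually rational.

\begin{lem}\label{critical}
For fixed $C$ and $A$, the number $p_v$ in (\ref{pay}) is a critical bid of $v\notin A$ in Algorithm~\ref{alg}.
\end{lem}
\begin{proof}
The formula does not involve $b_v$. The runs with and without $v$ agree until $v$ is nominated. If $v$ wins, it is nominated at some $H_l$ and fits the budget there, so $b_v\le p_v$. If $b_v<p_v$, some $l$ has $b_v<\beta_l$ and $b(H_l)+b_v<D$. Then $v$ is nominated at $H_l$ or earlier, and it fits.
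\end{proof}

\begin{lem}\label{greedy}
Let $C(S)$ count the members of a finite list of sets that meet $S$. If $b(A)+b_{\max}\le D/2$, then the output $S$ of Algorithm~\ref{alg} satisfies $C(S)\ge\alpha\,C(O)$ for every feasible $O$.
\end{lem}
\begin{proof}
The claim is clear if $S=V_R$. Otherwise some user did not fit, so $b(S\setminus A)>D-b_{\max}-b(A)\ge D/2$. When $v$ is added to $H$,
\[
C(O)-C(H)\le\sum_{u\in O\setminus H}C(u|H)\le D\,\frac{C(v|H)}{b_v}.
\]
Hence the gap $C(O)-C(H)$ after this step is at most $1-b_v/D$ times the gap before it. The first gap is at most $C(O)$, so the last is at most $C(O)\prod_{v\in S\setminus A}(1-b_v/D)\le C(O)/\sqrt e$.
\end{proof}

\section{Diffusion Function Sampling}
\subsection{Multi-Task Sampling}
Let $Q=\sum_{j,u}q_j(u)$. Draw a task and a root $(t_j,u)$ with probability $q_j(u)/Q$, and then draw a realization of $t_j$. Let $U$ be the set of users that reach $u$. The MT-RR set is $R=\{v\in U\cap V_R:t_j\in T_v\}$. It meets $S$ exactly when $S^j$ reaches $u$, so
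\begin{equation}\label{hit}
\Pr[R\cap S\ne\emptyset]=n_Tf(S)/Q.
\end{equation}
In the same way, $\Pr[x\in U]=n_T\bar f(x)/Q$ for each $x\in V$.

\subsection{Algorithm Design}
Let $R_1,R_2,\dots$ be independent MT-RR sets, and let $C_\theta(S)$ be the number of $R_1,\dots,R_\theta$ that meet $S$. Given an integer $k\ge K$, put
\[
\Lambda=\big\lceil4\varepsilon^{-2}\big(k\ln n+\ln(1/\delta)\big)\big\rceil .
\]
We stop at the first time $\tau$ at which some user lies in $\Lambda$ of the sets.

The analysis uses Ville's inequality \cite{ville}: if $M_\theta$ is the product of the first $\theta$ terms of a sequence of independent nonnegative variables with means at most $1$, then $\Pr[\exists\theta:M_\theta\ge x]\le1/x$ for $x>0$. To see this, freeze the product when it first reaches $x$. Its mean stays at most $1$, so Markov's inequality applies at each $\theta$, and we let $\theta\to\infty$.

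\begin{lem}\label{race}
With probability at least $1-\delta$, every feasible $S$ that satisfies
\begin{equation}\label{test}
C_\theta(S)\ge\alpha\max\{C_\theta(S^\circ),\Lambda\}
\end{equation}
for some $\theta$ has $f(S)\ge(\alpha-\varepsilon)f(S^\circ)$.
\end{lem}
\begin{proof}
Put $\gamma=\alpha-\varepsilon$, which we may assume positive. Fix a feasible $S$ with $f(S)<\gamma f(S^\circ)$, and let
\[
M_\theta=(1+\varepsilon)^{C_\theta(S)}(1-\gamma\varepsilon)^{C_\theta(S^\circ)}.
\]
Let $X$ and $Y$ indicate whether a new sample meets $S$ and $S^\circ$, respectively. That sample multiplies $M_\theta$ by
\[
(1+\varepsilon X)(1-\gamma\varepsilon Y)\le1+\varepsilon(X-\gamma Y),
\]
whose mean is at most $1$ by (\ref{hit}).

Bernoulli's inequality and $\alpha<1/2$ give
\[
(1-\gamma\varepsilon)^{1/\alpha}\ge1-\gamma\varepsilon/\alpha\ge1-\varepsilon+2\varepsilon^2,
\]
and $(1+\varepsilon)(1-\varepsilon+2\varepsilon^2)\ge1+\varepsilon^2\ge2^{\varepsilon^2}$. If (\ref{test}) holds, then $C_\theta(S^\circ)\le C_\theta(S)/\alpha$, and therefore
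\[
M_\theta\ge2^{\varepsilon^2C_\theta(S)}\ge2^{\alpha\varepsilon^2\Lambda}\ge n^k/\delta,
\]
since $\alpha\ln2>1/4$. By Ville's inequality, the probability that $S$ ever satisfies (\ref{test}) is at most $\delta/n^k$. The empty set never does, and there are at most $n^k$ nonempty sets of at most $k$ users. A union bound finishes the proof.
\end{proof}

\textit{Remark.} In \cite{guo} the task is drawn uniformly and the sample has weight $\sum_uq_j(u)$. Lemmas \ref{critical}--\ref{race} also cover that version. Scale the weights into $[0,1]$, let $C_\theta$, $X$, and $Y$ carry them, and use $(1+a)^x\le1+ax$ for $a>-1$ and $x\in[0,1]$. Since Lemma~\ref{race} allows any $\theta$, the approximation guarantee below also holds for the sample of Modified-OPIM-C, once it is extended until some user has weighted count at least $\Lambda$.

\section{Final Procedure}
The complete mechanism has four steps.
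\begin{enumerate}
\item \emph{Start.} (a) If $K$ is known before the bids are opened, let $A=\emptyset$ and $k=K$. A known upper bound will also do, and then stands for $K$ below. (b) Otherwise hire the cheapest users within a quarter of the budget, that is, $A=\mathrm{Greedy}(|\cdot|,\emptyset,D/4)$, and let $k=4(|A|+1)$.
\item \emph{Sample.} Draw $R_1,\dots,R_\tau$ as in Section V.
\item \emph{Select.} The winners are $S=\mathrm{Greedy}(C_\tau,A,D)$.
\item \emph{Pay.} In case (a), pay (\ref{pay}). In case (b), pay $\max\{p'_v,p''_v\}$. Here $p'_v$ is (\ref{pay}) for the run in Step~1. Let $A_{-v}$ be the output of that run without $v$. Then $p''_v$ is (\ref{pay}) for Step~3 when $A_{-v}$ replaces $A$, also in the choice of $k$, and the same sequence $R_1,R_2,\dots$ is used.
\end{enumerate}

In case (b), $A$ is a largest set with total bid at most $D/4$. Any $|A|+1$ users thus bid more than $D/4$ together, and any $k$ users bid more than $D$. Hence $K<k\le4(K+1)$. Also $|A_{-v}|\le|A|$, so Step~4 needs only prefixes of the sample already drawn.

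\textbf{Running time analysis:} We count arithmetic operations and random numbers at unit cost. Preprocessing in time $\mathcal O(n_T(n+m))$ reads the input and builds an alias table \cite{vose}, which supplies a task and a root in constant time.

Let $\mu=\max_{v}\Pr[v\in R]>0$. A user attaining this maximum needs $\Lambda/\mu$ draws on average to appear $\Lambda$ times, so $\mathbb E[\tau]\le\Lambda/\mu$. One draw is a backward search that examines the users in $U$ and their incoming edges. Each user lies in $U$ with probability at most $\rho\mu$, so a draw has expected cost $\mathcal O(\rho\mu(n+m))$. Whether a draw is made depends only on earlier draws. The two expectations therefore multiply, giving $\mathcal O(\rho(n+m)\Lambda)$.

We store only the nonempty sets. Their total size is at most $n_R\Lambda$, because no user appears more than $\Lambda$ times. A greedy run keeps the numbers $C(v|H)$ as counters, and decrements those of a set's members when the set is first met. It also makes at most $K+1$ scans of the users. As $K\le\Lambda$, a run costs $\mathcal O(n_R\Lambda)$. The selection and the payments take at most $2(K+1)$ runs.

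\begin{thm}[Main Theorem]\label{main}
The procedure above is individually rational and truthful for every outcome of the sampling. Suppose that $b_{\max}\le D/4$, or only that $b_{\max}\le D/2$ in case (a). Then it returns a feasible $S$ with
\[
f(S)\ge(1-1/\sqrt e-\varepsilon)f(S^\circ)
\]
with probability at least $1-\delta$, and its expected time after preprocessing is
\[
\mathcal O\Big(\big((K+1)n_R+\rho(n+m)\big)\frac{K\ln n+\ln(1/\delta)}{\varepsilon^2}\Big).
\]
In particular, the auction on the sample takes polynomial time, and the whole procedure takes expected polynomial time whenever $\rho$ is polynomially bounded.
\end{thm}
\begin{proof}
\emph{Incentives.} Fix the sequence $R_1,R_2,\dots$ and all bids but $b_v$. It suffices to show that the payment is a critical bid. In case (a) this is Lemma~\ref{critical}.

In case (b), neither $p'_v$ nor $p''_v$ depends on $b_v$. If $v\notin A$, then $A=A_{-v}$, because once the cheapest remaining user does not fit, no other does. So $v$ wins exactly when it wins the run in Step~1 or the run of Step~3 based on $A_{-v}$. By Lemma~\ref{critical}, these runs have critical bids $p'_v$ and $p''_v$. Their maximum is therefore critical.

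\emph{Approximation.} In both cases $b(A)+b_{\max}\le D/2$, and $k\ge K$ is chosen before sampling. Apply Lemma~\ref{greedy} with $O=S^\circ$, and again with $O=\{v\}$ for a user $v$ who appeared $\Lambda$ times. This gives (\ref{test}) at $\theta=\tau$, and Lemma~\ref{race} applies.

\emph{Time.} Add the costs above and use $k=\mathcal O(K)$.
\end{proof}

\section{Evaluation of the Printed Statement}
The following examples concern the March 2023 arXiv version of \cite{guo} and are not used in the proof. Each has one task, claimed by all registered users, and its bids can be made arbitrarily small relative to $D$.

\subsection{Payments}
MT-DM-L pays the largest of the numbers $\beta_l$ over the positions at which the \emph{reported} bid fits, with an extra term if the rivals run out. Take a graph without edges, so that $f$ is additive, and an integer budget $D\ge8$. Let $D-1$ users have value $4$ and let $2D$ users have value $1$, all bidding $1$. One further user $v$ has value $3$ and cost $2$.

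If $v$ bids $2$, it is nominated when one unit of budget is left, and it loses. If it bids $1$, it takes that last unit. Its best rival at that position has ratio $1$, so it is paid $3$ and gains $1$ by lying. Formula (\ref{pay}) pays only $1$.

Sampling does not remove the gain. Both bids give $K=D$. As $\delta\to0$, the sample of Modified-OPIM-C grows without bound and its estimates converge to $f$. The lie is then profitable with probability tending to one.

\subsection{Sample Size and Running Time}
Fix $K$ and $\varepsilon=\delta=0.1$. Let all $n$ users be registered, have quality $1$, and bid $D/K$. The only edges lead from one hub to $10K$ leaves and have probability $1$. Place this star at random among the users. Here $\rho=1$, the optimum exceeds $10K$, and a feasible set without the hub has value at most $K$.

Among $o(n)$ draws, no root lies in the star with probability $1-o(1)$. Given such draws, the hub is uniform among the unseen users. A method that sees the network only through these draws thus misses the hub with probability $1-o(1)$. For these parameters, Modified-OPIM-C draws only $\mathcal O(\ln n)$ sets, so its approximation guarantee fails. The bound (\ref{printed}) is also $\mathcal O(\ln n)$, so no other stopping rule can attain it.

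Some dependence on $\rho$ is needed as well. Keep the bids, and put all the quality on one extra, unregistered user. Let the only edge lead to this user from a random registered user, with probability $w$. Then $\rho=1/w$, and an MT-RR set is nonempty with probability $w$. When $n_R\gg K$, finding the one useful seed takes $\Omega(\rho)$ draws.

\section{Conclusion \& Future Work}
After its payment rule, sample size, and time bound are corrected, the theorem of Guo \textit{et al.} follows from a critical-bid formula, the usual greedy calculation, and one application of Ville's inequality. We have shown that the cost of MT-RR sampling must grow with $n$ and with $\rho$, but not that our bound is optimal. It would be useful to know whether the faster samplers of \cite{sed,zhang} can be adapted to unequal bids while preserving truthfulness.

\begin{thebibliography}{99}
\bibitem{guo} J. Guo, Q. Ni, W. Wu, and D.-Z. Du, ``Multi-task diffusion incentive design for mobile crowdsourcing in social networks,'' arXiv:2303.12460, Mar. 2023.
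\bibitem{chen10} W. Chen, C. Wang, and Y. Wang, ``Scalable influence maximization for prevalent viral marketing in large-scale social networks,'' in \emph{Proc. KDD}, 2010.
\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.
\bibitem{borgs} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, ``Maximizing social influence in nearly optimal time,'' in \emph{Proc. SODA}, 2014.
\bibitem{imm} Y. Tang, Y. Shi, and X. Xiao, ``Influence maximization in near-linear time: A martingale approach,'' in \emph{Proc. SIGMOD}, 2015.
\bibitem{opim} J. Tang, X. Tang, X. Xiao, and J. Yuan, ``Online processing algorithms for influence maximization,'' in \emph{Proc. SIGMOD}, 2018.
\bibitem{chen18} W. Chen, ``An issue in the martingale analysis of the influence maximization algorithm IMM,'' arXiv:1808.09363, 2018.
\bibitem{bct} H. T. Nguyen, M. T. Thai, and T. N. Dinh, ``A billion-scale approximation algorithm for maximizing benefit in viral marketing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 25, no. 4, 2017.
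\bibitem{ivm} C. V. Pham, H. V. Duong, and M. T. Thai, ``Cost-aware targeted viral marketing: Approximation with less samples,'' arXiv:1910.04134, 2019.
\bibitem{sed} S. Seddighin, ``Maximizing social influence in almost linear time,'' arXiv:2609.36236, 2026.
\bibitem{zhang} Z. Zhang, ``Budget-independent influence maximization in nearly linear time,'' arXiv:2609.23604, 2026.
\bibitem{dklr} P. Dagum, R. Karp, M. Luby, and S. Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol. 29, no. 5, 2000.
\bibitem{skim} E. Cohen, D. Delling, T. Pajor, and R. F. Werneck, ``Sketch-based influence maximization and computation: Scaling up with guarantees,'' in \emph{Proc. CIKM}, 2014.
\bibitem{bca} H. Nguyen, P. Thai, M. Thai, T. Vu, and T. Dinh, ``Approximate $k$-cover in hypergraphs: Efficient algorithms, and applications,'' arXiv:1901.07928, 2019.
\bibitem{wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
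\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, vol. 6, no. 1, 1981.
\bibitem{singer} Y. Singer, ``Budget feasible mechanisms,'' in \emph{Proc. FOCS}, 2010.
\bibitem{kmn} S. Khuller, A. Moss, and J. Naor, ``The budgeted maximum coverage problem,'' \emph{Inf. Process. Lett.}, vol. 70, no. 1, 1999.
\bibitem{vose} M. D. Vose, ``A linear algorithm for generating random numbers with a given distribution,'' \emph{IEEE Trans. Softw. Eng.}, vol. 17, no. 9, 1991.
\end{thebibliography}

\end{document}
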